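# Bounding a Global Minimum by Quadratic Models When the Newton Steps Leave the Region

Claude

*Autonomous unpublished manuscript*

## Abstract

A twice continuously differentiable function on a compact convex region is compared with its quadratic models. Each model uses the gradient at a base point and the Hessian at one arbitrary point of the region. The function may be nonconvex, but it is assumed to lie above its tangent plane at the base point. On an ellipsoid centered at that point, the true reduction is at least $1-1/(2e)$ times the least reduction predicted by a model. If the Hessians are doubled, no factor is lost. Both constants are best possible in dimension two or more. On a centered box in $\mathbb R^n$ the best factor has order $(\log n)^{-1/2}$. For convex functions the factor $1/4$ holds on every region symmetric about the base point, while the factor 1 fails even on a disc. An existence test for convex inequality constrained programs on an ellipsoid follows.

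## 1. Introduction

Mancini and McCormick [7], and for constrained problems McCormick [8], expressed the minimum value of a function through Newton steps which keep the gradient at a base point but take the Hessian anywhere in a given set. Let the base point be $0$, and call a compact convex set $C\subset\mathbb R^n$ with $0$ in its interior a *region*. All objective and constraint functions are assumed twice continuously differentiable near the region on which they are minimized. Put $g=\nabla f(0)$ and $H(y)=\nabla^2f(y)$.

When there are no constraint functions, Theorem 1 of [8] assumes that $H(y)$ is positive definite on $C$ and that

$$\{-H(y)^{-1}g\mid y\in C\}\subseteq C. \tag{1}$$

The curve defined by $\nabla f(x(t))=tg$ then stays in $C$, and

$$f(0)-\min_Cf=\int_0^1t\,g^TH(x(t))^{-1}g\,dt. \tag{2}$$

Define the true reduction, and the reduction predicted by a symmetric matrix $H$, as

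$$\Delta(C)=f(0)-\min_Cf,\qquad P(H,C)=-\min_{d\in C}\left(g^Td+\tfrac12d^THd\right).$$

Under (1), formula (2) says that $\Delta(C)$ is a weighted mean of the predictions $P(H(y),C)$. The resulting upper bound,

$$\Delta(C)\le\max_{y\in C}P(H(y),C), \tag{3}$$

is just Taylor's theorem and holds for every $f$. The lower bound is the substantial half, because different Hessians may predict their reductions in different directions.

The hypotheses behind (2) fail if the minimizer is not a stationary point, or if one Hessian is singular or indefinite. The predictions still make sense in these cases. This paper asks for which constants $\gamma$ the inequality

$$\Delta(C)\ge\gamma\,\min_{y\in C}P(H(y),C) \tag{4}$$

survives.

Without some assumption no positive constant works. Call $f$ *supported* on $C$ if

$$f(x)\ge f(0)+g^Tx\quad\text{for all }x\in C.$$

Convex functions are supported, but a supported function may have many local minimizers. Let $\gamma(C)$ be the largest constant for which (4) holds for all supported $f$. It is unchanged by invertible linear maps, and linear functions show that $\gamma(C)\le1$.

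Section 2 gives one method for proving (4) and another for constructing examples. In Section 3 the two are shown to agree on centered ellipsoids, where $\gamma=1-1/(2e)$ for $n\ge2$. Section 4 finds the order of $\gamma$ for centered boxes and for the worst symmetric regions. Sections 5 and 6 treat convex functions and convex programs. Related work and an example are in Section 7.

## 2. Comparison Functions and Examples—Preliminary Lemmas

**Lemma 1.** Let $C$ and $K$ be regions, and let $f$ be supported on $C$. Suppose $\chi$ is continuous on $[0,1]\times C$ and

(i) $\chi\le0$ on the boundary of $[0,1]\times C$;

(ii) for every interior point $(t,x)$ and every $d\in K$, the function $s\mapsto\chi(t+s,x+sd)+s^2$ is convex near $s=0$;

(iii) $\chi(t,0)/t\to c$ as $t\downarrow0$.

Then

$$\Delta(C)\ge c\,\min_{y\in C}P(H(y),K). \tag{5}$$

*Proof:* Assume $f(0)=0$ and write $\Delta=\Delta(C)$. If the minimum in (5) is zero there is nothing to prove. Otherwise let $p$ be any smaller positive number, and put

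$$u(t,x)=(1-t)\,[f(x)-g^Tx]+t\,[f(x)+\Delta],\qquad W=u-p\chi.$$

Both brackets are nonnegative, so $W\ge0$ on the boundary.

At an interior point $(t,x)$ choose $d\in K$ attaining $P(H(x),K)$. The second derivative of $u(t+s,x+sd)+ps^2$ at $s=0$ is

$$d^TH(x)d+2g^Td+2p=2\,[p-P(H(x),K)]<0.$$

By (ii), $W(t+s,x+sd)$ is strictly concave near $s=0$. Hence $W$ has no interior minimizer, and $W\ge0$ everywhere. In particular $t\Delta\ge p\chi(t,0)$. Divide by $t$, let $t\downarrow0$, and let $p$ increase to the minimum in (5). ∎

**Lemma 2.** Let $C$, $K$ and $f$ be as in Lemma 1, and let $0<c\le\frac12$. Suppose $\rho\ge0$ is continuous on $\mathbb R^n$, with $\rho(0)=0$ and $\rho\ge c^2$ on the boundary of $C$. If $s^2-\rho(x+sd)$ is convex in $s$ for all $x$ and all $d\in K$, then (5) holds.

*Proof:* Take $\chi=ct-\frac12t^2-\frac12\rho(x)$. Condition (i) holds at $t=0$ because $\rho\ge0$, and at $t=1$ because $c\le\frac12$. It holds over the boundary of $C$ because $ct-\frac12t^2\le\frac12c^2$. Conditions (ii) and (iii) are immediate. ∎

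For the examples, write $x=(z,\xi)\in\mathbb R\times\mathbb R^{n-1}$. Say that a region $C$ has *section* $C'$ if

$$\{0\}\times C'\subseteq C\subseteq\mathbb R\times C'.$$

For a function $u(t,\xi)$ and a vector $d\in\mathbb R^{n-1}$ let

$$Q_du=u_{tt}+2u_{t\xi}^Td+d^Tu_{\xi\xi}d.$$

**Lemma 3.** Let $C$ have section $C'$, and let $R>0$. Suppose $u$ is twice continuously differentiable near $[0,1]\times RC'$ and vanishes with its gradient at $(0,0)$. Suppose also that

$$u_{tt}\le0,\qquad\min_{d\in C'}Q_du\le-2\qquad\text{on }[0,1]\times RC'. \tag{6}$$

Then for every $\varepsilon>0$ there is a function $f$ with

$$P(H(y),C)\ge1\quad\text{for all }y\in RC,\qquad\Delta(RC)\le\varepsilon-\min_{\xi\in RC'}u(1,\xi).$$

It is supported on $RC$ if $u(0,\cdot)\ge0$ on $RC'$. It is convex if $u$ is affine in $\xi$.

*Proof:* Replace $u$ by $u-\varepsilon t^2$. By continuity there are $\delta>0$ and a bounded open convex set $U\supset RC'$ such that $u_{tt}<0$ and $\min_{d\in C'}Q_du\le-2-\varepsilon$ on $[-\delta,1+\delta]\times\overline U$.

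Let $\beta$ be a concave $C^2$ function on $(-\delta,1+\delta)$ which is zero on $[0,1]$ and tends to $-\infty$ at both ends. On $\mathbb R\times U$ define the partial Legendre transform

$$\phi(z,\xi)=\max_t\,[u(t,\xi)+\beta(t)-(1-t)z]. \tag{7}$$

The maximizer $t$ is the unique solution of $u_t+\beta'+z=0$. It is $C^1$ in $(z,\xi)$ by the implicit function theorem. Since $\nabla\phi=(t-1,u_\xi)$, the function $\phi$ is $C^2$. At the origin $t=0$, so $\phi(0)=0$ and $\nabla\phi(0)=(-1,0)$.

The second derivative of $\phi$ in the direction $(\omega,d)$ is

$$d^Tu_{\xi\xi}d+\frac{(\omega+u_{t\xi}^Td)^2}{-u_{tt}-\beta''}. \tag{8}$$

At each point choose $d\in C'$ with $Q_du\le-2-\varepsilon$, and put $\omega=-u_{tt}-u_{t\xi}^Td$. Then (8) is at most $q=d^Tu_{\xi\xi}d-u_{tt}$, and

$$-\omega+\tfrac12q=\tfrac12Q_du\le-1-\tfrac12\varepsilon.$$

The numbers $\omega$ and $q$ are bounded independently of the point. Hence one $\theta\in(0,1)$ gives $-\theta\omega+\frac12\theta^2q\le-1$ at all points.

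Since $(0,d)\in C$ and $0$ is interior to $C$, all the vectors $(\theta\omega/G,\theta d)$ lie in $C$ when $G$ is large. Therefore $f(z,\xi)=\phi(Gz,\xi)$ has $P(H(y),C)\ge1$ on $RC$.

Taking $t=1$ in (7) gives the bound on $\Delta(RC)$. Taking $t=0$ gives $f(z,\xi)\ge-Gz+u(0,\xi)$, which is the statement about support. Finally, a maximum of affine functions is convex. ∎

## 3. The Problem on an Ellipsoid

It is useful to let the region of minimization differ in size from the region used by the models. Define

$$c(R)=\begin{cases}R,&0<R\le\frac12,\\[2pt]1-\frac12e^{1-2R},&R\ge\frac12.\end{cases}$$

**Theorem 1.** Let $B$ be a solid ellipsoid centered at $0$, and let $f$ be supported on $RB$. Then

$$\Delta(RB)\ge c(R)\,\min_{y\in RB}P(H(y),B). \tag{9}$$

For every $n\ge2$ and every $R>0$ the constant $c(R)$ is best possible.

*Proof:* After a linear change of variables $B$ is the unit ball. For $R\le\frac12$, use Lemma 2 with $C=RB$, $K=B$, $c=R$ and $\rho(x)=|x|^2$. Linear functions give equality.

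Now let $R>\frac12$. Put $k=\frac12e^{1-2R}$ and

$$\psi(s)=\begin{cases}ke^{2s},&s\le R-\frac12,\\ s+1-R,&s\ge R-\frac12.\end{cases}$$

This function is $C^1$, and $0\le\psi''\le2\psi'$ on each piece. For $0\le t\le\frac12$ and $r=|x|\le R$ define

$$V(t,x)=\begin{cases}k\,(r^2+t-t^2),&r\le t,\\ t\,\psi(r-t),&r\ge t,\end{cases} \tag{10}$$

and extend it by $V(1-t,x)=V(t,x)$.

On $r=t$ both formulas give $V=kt$, $V_r=2kt$ and $V_t=k(1-2t)$. On $t=\frac12$ both give $V_t=0$, because $\psi'=2\psi$ at $r-\frac12\le R-\frac12$. So $V$ is $C^1$ for $0<t<1$.

Next it is shown that $V$ is concave along each line with direction $(1,d)$, $|d|\le1$. The interfaces are quadrics and a hyperplane, so the line splits into finitely many intervals on each of which one smooth formula applies. Since $V$ is $C^1$, it suffices to check those intervals. By symmetry assume $t\le\frac12$.

Where $r\le t$, the second derivative is $2k(|d|^2-1)\le0$. Where $r\ge t$, put $a=x^Td/r\in[-1,1]$. The second derivative is then

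$$-2(1-a)\psi'+t(1-a)^2\psi''+\frac tr\,(|d|^2-a^2)\,\psi'.$$

Since $t\psi''\le\psi'$ and $t\le r$, this is at most

$$\psi'\,[-2(1-a)+(1-a)^2+1-a^2]=0.$$

Thus $\chi=t(1-t)-V$ satisfies condition (ii) of Lemma 1 with $C=RB$ and $K=B$. It vanishes for $t=0$, for $t=1$ and for $r=R$. Also $\chi(t,0)=(1-k)\,t(1-t)$. This proves (9).

To prove sharpness, fix $\varepsilon>0$. Let $\tilde\psi$ be a convex $C^2$ function with $\tilde\psi'\le1+\varepsilon$ which equals $ke^{2s}$ up to a point slightly beyond $R-\frac12$. Put

$$\tilde V(t,\xi)=t\,\tilde\psi(\xi_1-t)\quad(t\le\tfrac12),\qquad\tilde V(1-t,\xi)=\tilde V(t,\xi).$$

On $t=\frac12$ the derivative $\tilde V_t$ vanishes for all $\xi_1$ up to a point slightly beyond $R$. So $\tilde V$ is $C^2$ near $[0,1]\times RB'$, where $B'$ is the unit ball of $\mathbb R^{n-1}$. Let

$$u=t(1-t)-\tilde V-(1-k)t-\varepsilon t^2.$$

Then $u(0,\xi)=0$, $u_t(0,0)=0$ and $u(1,\xi)=-c(R)-\varepsilon$. For $0\le t\le\frac12$,

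$$u_{tt}=-2+2\tilde\psi'-t\tilde\psi''-2\varepsilon\le0,$$

and $u_{tt}$ is symmetric about $t=\frac12$.

Finally, $Q_d\tilde V=0$ for $d=(1,0,\dots,0)$ when $t\le\frac12$, and for the opposite vector when $t\ge\frac12$. So (6) holds. Lemma 3 gives a supported $f$ whose predictions are all at least 1, with $\Delta(RB)\le c(R)+2\varepsilon$. ∎

**Corollary 1.** Let $f$ be supported on an ellipsoid $B$ centered at $0$.

(i) There is a point $y\in B$ such that

$$\left(1-\frac1{2e}\right)P(H(y),B)\le\Delta(B)\le P(H(y),B).$$

(ii) There is a point $y\in B$ such that

$$\min_Bf\le\min_{d\in B}\,[f(0)+g^Td+d^TH(y)d]. \tag{11}$$

For $n\ge2$ the factor in (i) cannot be increased, and the coefficient 1 of $d^TH(y)d$ in (11) cannot be replaced by a smaller positive number.

*Proof:* The values of $P(H(y),B)$ form a compact interval. By (3) and (9) with $R=1$, this interval meets $[\Delta(B),\Delta(B)/c(1)]$. This proves (i).

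For (ii), note that $P(H/R,RB)=R\,P(H,B)$. So (9) is equivalent to

$$\Delta(RB)\ge\frac{c(R)}R\,\min_{y\in RB}P(H(y)/R,RB).$$

The factor $c(R)/R$ equals 1 at $R=\frac12$ and is less than 1 for $R>\frac12$. Rescaling $RB$ to $B$ gives (11). The sharpness assertions follow from that of Theorem 1. ∎

Every twice continuously differentiable function becomes supported after a multiple of $|x|^2$ is added. This gives a bound for arbitrary $f$.

**Corollary 2.** Let $B$ be the unit ball. If $\mu\ge0$ and $f+\frac\mu2|x|^2$ is supported on $B$, then

$$\Delta(B)\ge\left(1-\frac1{2e}\right)\left[\min_{y\in B}P(H(y),B)-\frac\mu2\right].$$

For $n\ge2$, no positive $\gamma$ makes (4) true on $B$ for all $f$.

*Proof:* Adding $\frac\mu2|x|^2$ does not increase $\Delta(B)$, and it lowers each prediction by at most $\mu/2$. Theorem 1 gives the inequality.

For the last statement let $M>1$. Take a concave $C^2$ function $A$ with $A(0)=A'(0)=0$, $A''=-2$ on $[1-1/M,1]$, and $A(1)\ge-2/M^2$. Put

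$$u=A(t)-M(1-t)\xi_1^2.$$

For $t\ge1-1/M$, condition (6) holds with $d=0$. For smaller $t$ it holds with $d=\pm(1,0,\dots,0)$, the sign being chosen so that $\xi_1d_1\le0$. Lemma 3 gives predictions at least 1 and $\Delta(B)\le2/M^2+\varepsilon$. ∎

## 4. The Problem on a Box or Other Symmetric Region

**Theorem 2.** Let $n\ge4$.

(i) If $C$ is a box centered at $0$, then

$$\frac1{\sqrt{2e\ln n}}\le\gamma(C)\le\frac8{\sqrt{\ln((n-1)/2)}}.$$

(ii) Every region with $C=-C$ has $\gamma(C)\ge1/\sqrt n$. The unit ball of the $\ell_1$ norm has $\gamma(C)\le5/\sqrt{n-1}$.

*Proof:* The lower bounds come from Lemma 2 with $K=C$.

In (i) take $C=[-1,1]^n$ and $q=2\ln n>2$. Differentiation and Hölder's inequality give the standard estimate

$$\frac{d^2}{ds^2}\|x+sd\|_q^2\le2(q-1)\|d\|_q^2.$$

For $d\in C$ one has $\|d\|_q^2\le n^{2/q}=e$, and on the boundary of $C$ one has $\|x\|_q\ge1$. So $c=(2e\ln n)^{-1/2}$ and $\rho=c^2\|x\|_q^2$ qualify.

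In (ii), John's theorem [6] provides coordinates in which $B\subseteq C\subseteq\sqrt n\,B$, with $B$ the unit ball. Take $c=n^{-1/2}$ and $\rho=|x|^2/n$.

For the upper bounds put $m=n-1$. The section $C'$ is the cube or the $\ell_1$ ball of $\mathbb R^m$. Suppose $w$ is a $C^2$ function with $w(0)>0$ and

$$w\ge0,\qquad\min_{d\in C'}d^T\nabla^2w\,d\le-2\qquad\text{on }C'. \tag{12}$$

It is claimed that $\gamma(C)\le\sqrt{8w(0)}$.

Put $\tau=\sqrt{w(0)/2}$, so that the claimed bound is $4\tau$. It is trivial if $\tau\ge1$. Otherwise take a concave $C^2$ function $A$ with $A(0)=A'(0)=0$, $A''=-2$ on $[0,\tau]$, and $A(1)\ge-2\tau$. This is possible because $\int_0^\tau2(1-t)\,dt<2\tau$. Let

$$u=A(t)+\frac t\tau\,[w(\xi)-w(0)].$$

For $t\le\tau$, condition (6) holds with $d=0$. For $t\ge\tau$ it holds with the vector $d$ from (12), its sign being chosen so that $\nabla w^Td\le0$. Also $u(0,\xi)=0$ and $u(1,\xi)\ge-2\tau-w(0)/\tau=-4\tau$. Lemma 3 proves the claim.

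For the cube let $\beta=\frac12\ln(m/2)$ and

$$w(\xi)=\frac4{\beta^2}\Big(\beta+\ln m-\ln\sum_ie^{\beta\xi_i}\Big).$$

On the cube $w\ge0$, and the weights $p_i=e^{\beta\xi_i}/\sum_je^{\beta\xi_j}$ are at most $e^{2\beta}/m=\frac12$. Moreover

$$d^T\nabla^2w\,d=-4\Big[\sum_ip_id_i^2-\Big(\sum_ip_id_i\Big)^2\Big].$$

The mean of this expression over $d\in\{-1,1\}^m$ is $-4(1-\sum p_i^2)\le-2$. So (12) holds, with $w(0)=4/\beta$.

For the $\ell_1$ ball take an even $C^2$ function $\varphi$ with $\varphi(0)=0$, $|\varphi'|\le3/m$, and $\varphi''=2$ on $[-1/m,1/m]$. Put $w=3/m-\sum_i\varphi(\xi_i)$, which is nonnegative on $C'$. Every $\xi\in C'$ has a coordinate with $|\xi_i|\le1/m$, and the corresponding coordinate vector verifies (12). Here $8w(0)=24/m$. ∎

## 5. Conditions Under Which the Factor Does Not Depend on the Dimension

The decay in Theorem 2 is caused by nonconvexity. For convex functions the curve in (2) can be replaced by one which follows the Newton steps confined to $C$.

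**Theorem 3.** Let $C$ be a region with $-C\subseteq\lambda C$, where $\lambda\ge1$.

(i) If $f$ is convex on $C$, then (4) holds with $\gamma=1/(2+2\lambda)$. In particular it holds with $\gamma=\frac14$ when $C=-C$.

(ii) On a centered ball or cube with $n\ge2$, no $\gamma>23/24$ is valid for all convex $f$. On the rectangle $[-1,1]\times[-1/\lambda,1]$ with $\lambda>1$, no $\gamma>3/\sqrt\lambda$ is valid for all convex $f$.

*Proof:* (i) By adding $\varepsilon|x|^2$ and letting $\varepsilon\downarrow0$, it may be assumed that $H(y)$ is positive definite on $C$. The vector $D(y)\in C$ attaining $P(H(y),C)$ is then unique and continuous in $y$. Extend $D$ to $\mathbb R^n$ by composing it with the projection onto $C$.

Put $T=1/(1+\lambda)$. By Peano's theorem the problem $x'=D(x)$, $x(0)=0$, has a solution on $[0,T]$. Convexity of $C$ gives $x(t)\in tC\subseteq C$. Write

$$d(t)=D(x(t)),\qquad\nu(t)=-g-H(x(t))d(t),\qquad a(t)=-g^Td(t).$$

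Optimality of $d(t)$ gives $\nu(t)^Tv\le\nu(t)^Td(t)\le a(t)$ for every $v\in C$. Since $-C\subseteq\lambda C$, it follows that $\nu(t)^Tv\ge-\lambda a(t)$ for every $v\in C$. Also $a(t)\ge P(H(x(t)),C)$.

Integration of $Hd=-g-\nu$ along the curve yields $\nabla f(x(t))=(1-t)g-\int_0^t\nu(s)\,ds$. Therefore

$$\begin{aligned}f(0)-f(x(T))&=\int_0^T(1-t)\,a(t)\,dt+\int_0^T\!\!\int_0^t\nu(s)^Td(t)\,ds\,dt\\&\ge\int_0^T[1-t-\lambda(T-t)]\,a(t)\,dt.\end{aligned}$$

The bracket equals $T+(\lambda-1)t$. It is positive and has integral $1/(2+2\lambda)$. This proves (i).

(ii) Let $\sigma=1$ for the unit ball or cube, and $\sigma=1/\lambda$ for the rectangle. On the section, $\xi_1$ ranges over $[-\sigma,1]$, and the section contains $(d_1,0,\dots,0)$ for every $d_1$ in this interval.

Fix $\tau\in(0,1)$ and put $\kappa=(1-\tau)/\tau$. Take the tent function $\min(\kappa t,1-t)$ and round its corner at $\tau$ to obtain a concave $C^2$ function $b$. Put $\eta=\max(\sigma b',-b')$, and define $A$ by

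$$A(0)=A'(0)=0,\qquad A''=-\sigma|b''|-2(1-\eta)_+.$$

The function $u=A(t)+\xi_1b(t)$ satisfies

$$u_{tt}\le-2(1-\eta)_+,\qquad\min_dQ_du=u_{tt}-2\eta\le-2.$$

It vanishes with its gradient at the origin, and $u(1,\xi)=A(1)$. Lemma 3 gives a convex $f$ with predictions at least 1 and $\Delta\le\varepsilon-A(1)$.

As the rounding shrinks,

$$-A(1)=-\int_0^1(1-t)A''(t)\,dt\ \longrightarrow\ \sigma\kappa+(2\tau-\tau^2)(1-\sigma\kappa)_+.$$

For $\sigma=1$ and $\tau=\frac34$ the limit is $23/24$. For $\sigma<1$ and $\tau=\sqrt\sigma$ it is at most $3\sqrt\sigma$. ∎

Thus the exact mean value property expressed by (2) can fail without (1), even for a convex function of two variables.

## 6. The Inequality Constrained Problem

Let $B$ be an ellipsoid centered at $0$, and consider

$$\text{minimize }f(x)\quad\text{subject to}\quad h_j(x)\ge0\ \ (j=1,\dots,m),\quad x\in B. \tag{13}$$

For a function $\phi$ and a point $y\in B$, write

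$$\phi^y(d)=\phi(0)+\nabla\phi(0)^Td+d^T\nabla^2\phi(y)\,d.$$

**Theorem 4.** Suppose $f$ and the functions $-h_j$ are convex on $B$, and let $v$ be a real number. Suppose that for every $y\in B$ there is a $d\in B$, which may depend on $y$, such that

$$f^y(d)\le v,\qquad h_j^y(d)\ge0\quad(j=1,\dots,m).$$

Then Problem (13) is feasible and its optimal value is at most $v$.

*Proof:* If not, $\max(f-v,-h_1,\dots,-h_m)$ is positive on $B$. By the minimax theorem there are nonnegative weights $\alpha_j$ for which

$$L=\alpha_0(f-v)-\sum_{j\ge1}\alpha_jh_j$$

is positive on $B$. Since $L$ is convex, (11) gives a point $y$ with $L^y>0$ on $B$. But the vector $d$ belonging to this $y$ has $L^y(d)\le0$, a contradiction. ∎

The same point $y$ is used in all the Hessians. No rank condition, constraint qualification or knowledge of the active constraints is needed, and the base point need not be feasible.

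## 7. Discussion and Example

The first order counterpart of (4) is the multidirectional mean value inequality of Clarke and Ledyaev [4]. In the present setting it gives a point $y\in C$ with

$$\min_Cf\le f(0)+\min_{d\in C}\nabla f(y)^Td,$$

for every $f$ and every region. Hamamdjiev and Ivanov [5] strengthened that inequality, and Bachir [1] added second order information to it for use with Hamilton–Jacobi equations. In (4) the gradient stays at the base point, as in [8], and the linear and quadratic terms are minimized together. The results above show that this changes the answer: a hypothesis on $f$ is needed, the constant is less than 1, and it depends on the shape of the region.

The technique of Section 3 is borrowed from Burkholder [2, 3]. Concavity along the directions $(1,d)$, $|d|\le1$, is the property he uses to compare a martingale with one differentially subordinate to it. Functions of the form (10), quadratic near the center and exponential farther out, occur in his inequalities for bounded martingales. What is added here is the link between such functions and optimal values, in one direction by Lemma 1 and in the other by Lemma 3. The proof of Theorem 3(i) adapts the path argument of [8].

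Two questions are not settled. For convex functions on an ellipsoid with $n\ge2$, the best factor is only shown to lie between $1-1/(2e)$ and $23/24$. For convex functions on asymmetric regions, its worst order is only shown to lie between $\lambda^{-1}$ and $\lambda^{-1/2}$. No extension to the nonlinear equality constraints of [8] is claimed.

When (1) fails, the usual bound from Hessian information comes from Taylor's theorem on a fixed segment:

$$\Delta(C)\ge\max_{d\in C}\,\min_{y\in C}\left(-g^Td-\tfrac12d^TH(y)d\right). \tag{14}$$

Its right side is at most $P(\bar H,C)$ for every average $\bar H$ of the Hessians. Inequality (4) interchanges the maximum and the minimum at the cost of the factor $\gamma$. The following example shows that the gain can be arbitrarily large.

Let $B$ be the unit disc, and let $(r,\theta)$ be polar coordinates about $(-2,0)$. For $M>0$ take the convex function

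$$f(x)=-x_1+M\,(r-x_1-2).$$

Then $f(0)=0$, $g=(-1,0)^T$, and

$$H=\frac Mr\begin{pmatrix}\sin^2\theta&-\sin\theta\cos\theta\\-\sin\theta\cos\theta&\cos^2\theta\end{pmatrix}.$$

Every Hessian is singular, so (2) does not apply.

On $B$ one has $|\theta|\le\pi/6$, and the two extreme angles occur at $r=\sqrt3$. The average of the Hessians at those two points is $(M/\sqrt3)\operatorname{diag}(\frac14,\frac34)$. Hence (14) guarantees a reduction of at most $2\sqrt3/M$, which is less than $0.0035$ for $M=1000$.

On the other hand, the step $d=(\cos\theta,\sin\theta)$ lies in the null space of $H$. So every prediction lies between $\sqrt3/2$ and $|g|=1$. For every $M$, Corollary 1 places the minimum value in the interval

$$[-1,\ -0.706].$$

The true value is $-1$.
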